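# Critical Step Sizes for the Global Convergence and Stability of Stochastic Gradient Descent on Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Zhang and Tian show that stochastic gradient descent (SGD) with Robbins–Monro step sizes keeps the objective finite under a joint growth assumption on smoothness and noise. Poisson regression, one of their motivating examples, violates this assumption. We show that their theorem cannot be extended to cover it, and we find the step sizes for which its conclusion survives. Consider a well-specified model with $p$ parameters, including an intercept, and steps of order $k^{-a}$ with $1/2<a\le1$. For *every* bounded covariate distribution with a bounded density, and from every initial point, the objective tends to infinity with positive probability when $a<p/(p+2)$. This exponent is optimal. For nonnegative covariates filling a smooth convex body, SGD converges with probability one if and only if $a\ge p/(p+2)$. For nonnegative covariates filling a convex polytope, it does so if and only if $a\ge1-1/p$.

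## 1 Introduction

SGD is often run on losses whose gradients and noise grow too quickly for the classical theory. Patel, Zhang and Tian [2022], hereafter PZT, study this situation under purely local assumptions. Their Theorem 2 states that the iterates converge to a stationary point or diverge. Their Theorem 3 states that SGD is *stable*, meaning that the objective stays bounded with probability one, if a growth condition (their Assumption 5) also holds. They leave open the construction of an example showing the limits of this condition.

A natural test is Poisson regression, which PZT use to exhibit noise beyond the reach of earlier analyses. The model violates their growth condition, but its objective is analytic, strictly convex and coercive. One might therefore expect a better proof to cover it. Indeed, SGD does converge on PZT's one-parameter instance (Appendix A.3). Three examples show what happens with more parameters.

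In each example, $Z=(1,U)\in\mathbb R^p$ with $p\ge3$, and $Y$ given $Z$ is Poisson with mean $\exp(\theta^*\cdot Z)$. The steps are $ck^{-a}$ with $a\in(1/2,1]$. The constant $c>0$, the parameter $\theta^*$ and the initial point are arbitrary. The proofs are in Appendix A.1.

**Example 1: Covariates in a Cube.** Let $U$ be uniform on $[0,1]^{p-1}$.

**Proposition 1.** *If $a\ge1-1/p$, SGD converges to $\theta^*$ with probability one. Otherwise, the objective tends to infinity with positive probability.*

**Example 2: Covariates in a Ball.** Let $U$ be uniform on the ball inscribed in this cube.

**Proposition 2.** *The same alternative holds with $p/(p+2)$ in place of $1-1/p$.*

**Example 3: Standardized Covariates.** Rescale the covariates of Example 1 to have mean zero and variance one.

**Proposition 3.** *For every $a\in(1/2,1]$, the objective tends to infinity with positive probability.*

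Instability under fast growth has been observed before. Toulis and Airoldi [2017] document it numerically for Poisson regression and propose implicit updates. Asi and Duchi [2019] give convex examples of divergence and prove stability for proximal methods. In their Poisson experiment, they express surprise that plain SGD converges at all. Patel and Berahas [2024] construct nonconvex objectives on which gradient descent with diminishing steps diverges. We know of no earlier result that identifies the decay rates for which unmodified SGD converges globally on Poisson regression.

> **The Problem:** The Robbins–Monro conditions do not decide whether SGD solves this basic convex problem. Which step sizes do?

**Contributions.**

1. We prove a lower bound for all bounded designs with a bounded density: SGD is unstable when $a<p/(p+2)$ (Theorem 2). For $p\ge3$, no weakening of PZT's Assumption 5 that admits even one of these problems can retain the conclusion of their stability theorem.
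2. We prove global convergence, with no projection, clipping or smallness condition, when all covariate vectors meet at acute angles and $a$ is large enough (Theorem 1).
3. We obtain the exact critical exponent, endpoint included, for acute designs filling any smooth convex body or any polytope (Theorem 3).

*Table 1: Results for bounded designs with a bounded density. Terms are defined in Section 2.*

| Design | Unstable | Converges with probability one |
|---|---|---|
| Any | $a<p/(p+2)$ | depends on the design |
| Acute, filling a convex body | $a<p/(p+2)$ | $a\ge1-1/p$ |
| Acute, filling a $C^2$ convex body | $a<p/(p+2)$ | $a\ge p/(p+2)$ |
| Acute, filling a polytope | $a<1-1/p$ | $a\ge1-1/p$ |
| Containing an obtuse pair | every $a$ | no $a$ |

**Limitations.** The probability of divergence may be very small for a good initial point, although we exhibit initial points at which it is close to one. We treat steps comparable to a power of $k$, and we give no rates. For convex bodies that are neither smooth nor polytopes, we do not settle the range $p/(p+2)\le a<1-1/p$.

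## 2 Stochastic Optimization

Let $X=(Y,Z)$, $p\ge2$ and $d=p-1$. The problem is

$$\min_{\theta\in\mathbb R^p}F(\theta):=\mathbb E[f(\theta,X)],\qquad f(\theta,X)=e^{\theta\cdot Z}-Y\,\theta\cdot Z .$$

We write $\dot F$ for the gradient and $|\cdot|$ for the Euclidean norm. The *design* is the law of $Z$, and $K$ is its support.

**Assumption 1.** $K$ is compact, spans $\mathbb R^p$, and lies in a hyperplane $H=\{z:\nu\cdot z=1\}$. Given $Z$, the response $Y$ is Poisson with mean $\exp(\theta^*\cdot Z)$.

A model with an intercept has $\nu=(1,0,\dots,0)$. Under Assumption 1, $F$ has a positive definite Hessian and $\dot F(\theta^*)=0$. Hence $F$ is coercive with unique minimizer $\theta^*$. We set

$$B=\max_{z\in K}|z|,\qquad h(\theta)=\max_{z\in K}\theta\cdot z,\qquad b=\mathbb E[YZ].$$

**Assumption 2.** $Z$ has a bounded density with respect to $d$-dimensional volume on $H$.

We say that $Z$ *fills* $K$ if, in addition, $K$ is convex and the density is bounded away from zero on $K$. An *obtuse pair* consists of $z,\tilde z\in K$ with $z\cdot\tilde z<0$.

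> Assumptions 1 and 2 force instability for slowly decaying steps (Theorem 2).

The next two assumptions are used for convergence.

**Assumption 3.** The design is *acute*: $\kappa:=\min_{z,\tilde z\in K}z\cdot\tilde z>0$.

**Assumption 4.** There are $c,\beta>0$ such that $\mathbb P[u\cdot Z\ge h(u)-\delta]\ge c\delta^\beta$ for all unit vectors $u$ and all $\delta\in(0,1]$.

*Remark 1.* Nonnegative covariates with an intercept satisfy Assumption 3. Conditions like Assumption 4 are standard in support estimation [Brunel, 2019]. If $Z$ fills $K$, one can take $\beta=d$, and $\beta=(d+1)/2$ if the boundary is $C^2$ (Lemma 7).

> Assumptions 1, 3 and 4 give global convergence for quickly decaying steps (Theorem 1).

## 3 Stochastic Gradient Descent

Let $(Y_k,Z_k)$, $k\ge1$, be independent copies of $X$, generating the filtration $\{\mathcal F_k\}$. From a deterministic $\theta_0$, SGD computes

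$$\theta_k=\theta_{k-1}+\eta_kY_kZ_k-J_kZ_k,\qquad J_k:=\eta_ke^{\theta_{k-1}\cdot Z_k}.\tag{1}$$

We call $J_k$ the *kick* at iteration $k$.

**Property 1.** There are $a\in(1/2,1]$ and $c_1,c_2>0$ with $c_1k^{-a}\le\eta_k\le c_2k^{-a}$ for all $k$.

Put $t_k=\sum_{j\le k}\eta_j$ and $S_k=\sum_{j\le k}\eta_j(Y_jZ_j-b)$. The martingale $S_k$ is bounded in $L^2$, so it converges with probability one. Summing (1) gives

$$\theta_k=\theta_0+S_k+t_kb-\sum_{j\le k}J_jZ_j.\tag{2}$$

*Remark 2.* Matrix learning rates $\eta_kM$, with $M$ fixed, symmetric and positive definite, reduce to (1) on replacing $(\theta,Z)$ by $(M^{-1/2}\theta,M^{1/2}Z)$. This preserves Assumptions 1 and 2. Thus no fixed preconditioner avoids the lower bound $p/(p+2)$.

Below, $c,C,\varepsilon$ are positive constants that may change between occurrences. Unless stated otherwise, they depend only on the law of $X$, the step sizes and the exponents we fix.

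## 4 Global Convergence & Instability

We first reduce the possible outcomes to two.

**Lemma 1.** *Under Assumption 1 and Property 1, with probability one either $\theta_k\to\theta^*$ or $|\theta_k|\to\infty$.*

This is the conclusion of PZT's Theorem 2 in our setting. Appendix B derives it from convexity, so none of our proofs depends on PZT's results.

A heuristic, which the proofs do not use, explains the exponents. After a large kick $R$ in an acute design, the iterate is near $-Rz$ for some $z\in K$, and all fitted means are tiny. By (2), it drifts along $b$ and reaches the wall $\{h=0\}$ when $t_k\approx R$. The step size is then $\eta\approx R^{-a/(1-a)}$.

At depth $x$ beyond the wall, only a fraction $(x/R)^\beta$ of the data produces an appreciable kick. Reaching this depth takes $x/\eta$ samples. The next kick therefore occurs at depth

$$x\approx(\eta R^\beta)^{1/(\beta+1)},$$

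and its logarithm is about $x+\log\eta$. This depth is a positive power of $R$ exactly when $a<\beta/(\beta+1)$.

We use two strategies to make this precise. The window strategy bounds the depth from above. The gap strategy bounds it from below.

### 4.1 Window Strategy and Global Convergence Analysis

The first step is that every window of recent samples nearly exhausts $K$. This is a sliding-window form of known Hausdorff bounds for random convex hulls [Dümbgen and Walther, 1996; Brunel, 2019]. The lemmas of this subsection are proved in Appendix C.

**Lemma 2.** *Under Assumptions 1 and 4, with probability one, for all large $k$, all $1\le m\le k$ and all $\theta$,*

$$h(\theta)\le\max_{k-m<j\le k}\theta\cdot Z_j+C|\theta|\Big(\frac{\log k}{m}\Big)^{1/\beta}.$$

In an acute design, a kick lowers every linear predictor. The predictors at recently visited points are therefore small, and Lemma 2 transfers this information to all of $K$.

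**Lemma 3.** *Suppose Assumptions 1, 3 and 4 and Property 1 hold with $a\ge\beta/(\beta+1)$. With probability one, there is a finite random $C$ such that $J_{k+1}\le C+|\theta_k|^{1/2}$ for all $k$.*

Kicks of this size cannot sustain divergence.

**Lemma 4.** *Under Assumptions 1 and 3 and Property 1, the event that $|\theta_k|\to\infty$ and $J_{k+1}/|\theta_k|\to0$ has probability zero.*

**Theorem 1 (Global Convergence).** *Suppose Assumptions 1, 3 and 4 and Property 1 hold with $a\ge\beta/(\beta+1)$. For every $\theta_0$, $\theta_k\to\theta^*$ with probability one.*

*Proof.* Lemmas 3 and 4 give $\mathbb P[|\theta_k|\to\infty]=0$. Lemma 1 completes the proof. ∎

### 4.2 Gap Strategy and Instability Analysis

If $K$ has an obtuse pair, one large kick can directly trigger a larger one. This is the familiar overshooting of explicit schemes [Hutzenthaler et al., 2011; Asi and Duchi, 2019].

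If $K$ has no obtuse pair, kicks never raise a linear predictor, and divergence must come from the delay in detecting the wall. In this case $b\cdot z=\mathbb E[e^{\theta^*\cdot Z}Z\cdot z]$ is positive on $K$, so it lies between two positive constants. Define

$$W=\frac{Z}{b\cdot Z},\qquad V=W-\frac{b}{|b|^2}\in b^\perp\cong\mathbb R^d.\tag{3}$$

For $v\in b^\perp\setminus\{0\}$, let

$$x(v,q)=\min\{x:\mathbb P[v\cdot V\le x]\ge q\},\qquad\Delta(v,q)=x(v,2q)-x(v,q).$$

We call $q$ *dyadic* if $q\in\{1/4,1/8,\dots\}$.

**Definition 1.** A design satisfying Assumptions 1 and 2 with no obtuse pair is *$\gamma$-spread* if there are $C,\varepsilon>0$ such that $\mathbb P[\Delta(V,q)<q^{1/\gamma}]\le Cq^\varepsilon$ for all dyadic $q$.

In words, the extreme quantiles are well separated in most directions. A bounded density alone forces such separation. The next two lemmas are proved in Appendix D.

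**Lemma 5.** *Suppose Assumptions 1 and 2 hold and $K$ has no obtuse pair. The design is $\gamma$-spread for every $0<\gamma<(d+1)/2$. If $Z$ fills a polytope, it is $\gamma$-spread for every $0<\gamma<d$.*

**Lemma 6.** *Suppose Assumptions 1 and 2 and Property 1 hold, together with one of the following.*

- *(O) $K$ has an obtuse pair.*
- *(S) The design is $\gamma$-spread for some $\gamma$ with $a<\gamma/(\gamma+1)$.*

*Then $\mathbb P[\sup_kJ_k=\infty]>0$ for every $\theta_0$. In case (S), this probability is at least $1-Ce^{-cr}$ when $\theta_0=r\nu$ with $r>0$.*

**Theorem 2 (Instability).** *Suppose Assumptions 1 and 2 and Property 1 hold, together with one of the following.*

1. *$a<p/(p+2)$.*
2. *$Z$ fills a polytope and $a<1-1/p$.*
3. *$K$ has an obtuse pair.*

*Then, for every $\theta_0$, with positive probability $|\theta_k|\to\infty$ and $F(\theta_k)\to\infty$. If $K$ has no obtuse pair and $\theta_0=r\nu$ with $r>0$, this probability is at least $1-Ce^{-cr}$.*

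*Proof.* An obtuse pair gives (O). Otherwise, Lemma 5 gives (S), because $\gamma/(\gamma+1)$ equals $p/(p+2)$ at $\gamma=(d+1)/2$ and equals $1-1/p$ at $\gamma=d$. So Lemma 6 applies. Unbounded kicks require unbounded iterates, and Lemma 1 and coercivity finish the proof. ∎

The two theorems match for smooth bodies and for polytopes.

**Theorem 3 (Critical Exponents).** *Suppose Assumptions 1 and 3 and Property 1 hold, $Z$ fills $K$, and $\theta_0$ is arbitrary. Let $a_c=p/(p+2)$ if $K$ has a $C^2$ boundary in $H$, and let $a_c=1-1/p$ if $K$ is a polytope. In either case:*

1. *if $a\ge a_c$, then $\theta_k\to\theta^*$ with probability one;*
2. *if $a<a_c$, then $F(\theta_k)\to\infty$ with positive probability.*

*Proof.* The first statement is Theorem 1 with the values of $\beta$ in Lemma 7. The second is Theorem 2. ∎

## 5 Conclusion

PZT's stability theorem cannot be extended to Poisson regression without restricting the step sizes. The obstruction is present for every bounded design with a bounded density and at least three parameters. For acute designs filling a smooth body or a polytope, we found the exact restriction. It is governed by how quickly a sample explores the extremes of the covariate distribution. In particular, among the Robbins–Monro exponents, only $a=1$ works for the cube in every dimension. The critical exponent of a general convex body remains to be determined.

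## A Details for the Examples

### A.1 Cubes, Balls and Other Convex Bodies

**Lemma 7.** *If Assumption 1 holds and $Z$ fills $K$, then Assumption 4 holds with $\beta=d$. If $K$ also has a $C^2$ boundary in $H$, it holds with $\beta=(d+1)/2$.*

*Proof.* Let $z$ be a boundary point of $K$ in $H$ with $u\cdot z=h(u)$. For $s=\min\{1,\delta/(2B)\}$, the set $(1-s)z+sK$ lies in the cap $K\cap\{x:u\cdot x\ge h(u)-\delta\}$. Its volume is at least $c\delta^d$.

If the boundary is $C^2$, then $z$ lies on a $d$-dimensional ball contained in $K$ whose radius does not depend on $z$. The component of $u$ parallel to $H$ has norm at most one. Hence the cap contains a cap of this ball of height at least $c\delta$, which has volume at least $c\delta^{(d+1)/2}$. ∎

Examples 1 and 2 have $\kappa\ge1$, so Propositions 1 and 2 follow from Theorem 3. In Example 3, two opposite vertices of $K$ have inner product $1-3d<0$, so Proposition 3 follows from Theorem 2.

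### A.2 The Assumptions of PZT

Under our Assumption 1, $F$ is smooth and bounded below. The stochastic gradient is unbiased and has a continuous second moment. Hence PZT's Assumptions 1–4 hold with Hölder exponent $\alpha=1$. The learning rates $\eta_kI$ satisfy their Properties 1–4.

Their Assumption 5 requires, in particular, that $\mathcal L_\epsilon G\le C(1+|F|+|\dot F|^2)$. Here $\mathcal L_\epsilon$ is their local Hölder constant and $G\ge|\dot F|^{1+\alpha}$ is their moment bound. At $\theta=r\nu$ we have $F=e^r-r\,\mathbb EY$ and $\dot F=e^r\,\mathbb EZ-b$. As $r\to\infty$, the left side is at least $ce^{(2+\alpha)r}$ and the right side is at most $Ce^{2r}$. Thus Assumption 5 is the only hypothesis of their stability theorem that fails.

### A.3 The One-Parameter Example of PZT

Let $Y$ and $Z$ be independent Poisson variables with mean one, so that $\theta^*=0$, and assume Property 1. The proof of Lemma 1 applies unchanged. Write

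$$\theta_k-\theta_{k-1}=\eta_k(Y_k-1)Z_k+\eta_k(1-e^{\theta_{k-1}Z_k})Z_k.$$

The first terms sum to a convergent martingale. The second term is zero or has the sign opposite to $\theta_{k-1}$.

Upward steps are at most $\eta_kY_kZ_k$, which tends to zero with probability one because $\sum_k\mathbb E(\eta_kY_kZ_k)^2<\infty$. So if $|\theta_k|\to\infty$, the sign of $\theta_k$ is eventually constant. The displayed identity then bounds $|\theta_k|$, a contradiction. Hence $\theta_k\to0$ with probability one.

## B Technical Lemmas

We use the following form of the theorem of Robbins and Siegmund [1971]. Suppose $N_k,A_k\ge0$ are adapted and $\mathbb E[N_k\mid\mathcal F_{k-1}]\le N_{k-1}-A_{k-1}+\delta_k$ for summable constants $\delta_k\ge0$. Then, with probability one, $N_k$ converges and $\sum_kA_k<\infty$.

*Proof of Lemma 1.* Let $N_k=|\theta_k-\theta^*|^2$. Let $G_r$ bound the second moment of the stochastic gradient on $\{|\theta-\theta^*|^2\le r\}$. By convexity, on $\{N_{k-1}\le r\}$,

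$$\mathbb E[N_k\mid\mathcal F_{k-1}]\le N_{k-1}-2\eta_k\big(F(\theta_{k-1})-F(\theta^*)\big)+G_r\eta_k^2 .$$

Apply the Robbins–Siegmund theorem to the process stopped when it exceeds $r$. On $\{\sup_kN_k\le r\}$, it shows that $N_k$ converges and, since $\sum\eta_k=\infty$, that $\liminf F(\theta_k)=F(\theta^*)$. Therefore bounded iterates converge to $\theta^*$ with probability one.

Now fix $\rho<r$ and $n$. Let $\mu$ be the first $k\ge n$ with $N_k<\rho$, and let $T$ be the first $k\ge\mu$ with $N_k>r$. From time $\mu$ onward, $N_{k\wedge T}+G_r\sum_{j>k}\eta_j^2$ is a nonnegative supermartingale. The maximal inequality gives

$$\mathbb P[\liminf N_k<\rho,\ \sup N_k=\infty]\le\frac1r\Big(\rho+G_r\sum_{j>n}\eta_j^2\Big).$$

Let $n\to\infty$, then $r\to\infty$, and take the union over integers $\rho$. ∎

**Lemma 8.** *Let $g$ be concave and nonnegative on a compact convex set $D\subset\mathbb R^d$, with $g(x_0)\ge\rho>0$ for some $x_0\in D$. Then $\operatorname{vol}\{x\in D:g(x)<\delta\}\le d(\delta/\rho)\operatorname{vol}D$.*

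*Proof.* We may assume $s=\delta/\rho<1$. Then $g\ge\delta$ on $sx_0+(1-s)D$, which has volume $(1-s)^d\operatorname{vol}D\ge(1-ds)\operatorname{vol}D$. ∎

The next lemma says that the caps of any convex set are, on average, no larger in order than those of a ball. It is related to the mean width bounds of Schneider [1987]. The proof uses the change of variables of Minty [1962], in the manner of Carlier [2023].

**Lemma 9.** *Let $Q\subset\mathbb R^d$ be a compact convex subset of a centered ball of radius $B_0$, with support function $h_Q$. For $r\in(0,1]$,*

$$\int_{|u|=1}\operatorname{vol}\{x\in Q:u\cdot x\ge h_Q(u)-r\}\,du\le C(d,B_0)\,r^{(d+1)/2}.$$

*Proof.* By polar coordinates, the integral is at most a constant times the $2d$-dimensional volume of

$$E=\{(x,y):x\in Q,\ 3\le|y|\le4,\ h_Q(y)-x\cdot y\le4r\}.$$

Use the volume-preserving coordinates $(x,m)$ with $m=x+y$, and let $\pi$ be the projection of $m$ onto $Q$. On $E$,

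$$4r\ge(\pi-x)\cdot y=|\pi-x|^2+(\pi-x)\cdot(m-\pi),$$

and both terms on the right are nonnegative. Thus $|\pi-x|\le2\sqrt r\le2$, which also gives $|m-\pi|\ge1$.

For fixed $m$, the point $x$ therefore lies in a ball of radius $2\sqrt r$ and in a slab of width at most $4r$ normal to $m-\pi$. Their intersection has volume at most $Cr^{(d+1)/2}$. Finally, integrate over $|m|\le B_0+4$. ∎

## C Global Convergence Analysis

### C.1 Windows of Samples

*Proof of Lemma 2.* Let $k\ge3$ and $\delta=(A\log k/m)^{1/\beta}$, where $A\ge1$ is a constant. If $\delta>1$, the claim follows from $h(\theta)-\theta\cdot Z_k\le2B|\theta|$.

Otherwise, take a $\delta$-net of the unit sphere with at most $(3/\delta)^p\le3^pk^{p/\beta}$ points. For a point $u$ of the net, Assumption 4 gives

$$\mathbb P\Big[\max_{k-m<j\le k}u\cdot Z_j<h(u)-\delta\Big]\le e^{-cm\delta^\beta}=k^{-cA}.$$

For large $A$, these probabilities are summable over $u$, $m\le k$ and $k$. By the Borel–Cantelli lemma, only finitely many of the events occur. Both $h$ and the maximum over the window are $B$-Lipschitz and positively homogeneous. For large $k$, their difference at any $\theta$ is therefore at most $(1+2B)\delta|\theta|$. ∎

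### C.2 Kick Analysis

*Proof of Lemma 3.* Fix a sample path on which $S_k$ is bounded and Lemma 2 holds. Constants may depend on this path and on $\theta_0$, and it suffices to treat large $k$. Let $a_*=\beta/(\beta+1)$, so that $\eta_k\le Ck^{-a_*}$ and $t_k\le Ck^{1/(\beta+1)}$.

If $h(\theta_k)\le0$, then $J_{k+1}\le\eta_{k+1}$. So suppose $\theta_k\cdot z>0$ for some $z\in K$. Taking the inner product of (2) with $z$ gives $\kappa\sum_{j\le k}J_j\le C(1+t_k)$. Using (2) again,

$$|\theta_k|\le Ck^{1/(\beta+1)}.\tag{4}$$

Next, for every $j$,

$$(\theta_{j-1}-J_jZ_j)\cdot Z_j\le\sup_{x\in\mathbb R}\,(x-\kappa\eta_je^x)\le\log\frac1{\kappa\eta_j}.$$

For $j\le k$ we also have

$$\theta_k=(\theta_{j-1}-J_jZ_j)+(S_k-S_{j-1})+(t_k-t_{j-1})b-\sum_{j<i\le k}J_iZ_i .$$

Let $m\le k/2$ and $k-m<j\le k$. Since $Z_i\cdot Z_j>0$ and $\eta_{k+1}\le C\eta_j$, the last two displays give

$$\theta_k\cdot Z_j\le\log(1/\eta_{k+1})+C+Cmk^{-a_*}.$$

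Now $\log J_{k+1}\le\log\eta_{k+1}+h(\theta_k)$, so Lemma 2 yields

$$\log J_{k+1}\le C+Cmk^{-a_*}+C|\theta_k|\Big(\frac{\log k}m\Big)^{1/\beta}.\tag{5}$$

If $|\theta_k|\le k^{1/(2\beta+2)}$, take $m=\lceil k^{a_*}\rceil$. Then (5) gives $J_{k+1}\le C$.

If $|\theta_k|>k^{1/(2\beta+2)}$, take $m=\lceil k^{a_*}(\log k)^{1/(\beta+1)}\rceil$. Then (4) and (5) give $\log J_{k+1}\le C(\log k)^{1/(\beta+1)}$, which is at most $\frac12\log|\theta_k|$ for large $k$. ∎

### C.3 Drift Analysis

*Proof of Lemma 4.* By convexity and coercivity, there are $r_0,c_0>0$ such that, for all unit vectors $u$,

$$u\cdot\dot F(r_0u)\ge\frac{F(r_0u)-F(0)}{r_0}\ge2c_0 .$$

Fix $z_0\in K$ and $\delta>0$ with $\delta B\le1$ and $\delta B^2\,\mathbb EY\le c_0$. Define $\Phi(\theta)=|\theta|+\delta\,\theta\cdot z_0\ge0$. Let $u_k=\theta_{k-1}/|\theta_{k-1}|$, or a fixed unit vector if $\theta_{k-1}=0$.

For $\theta\ne0$ we have $|\theta+y|\le|\theta|+\theta\cdot y/|\theta|+|y|^2/(2|\theta|)$. With (1) and Assumption 3, this gives

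$$\Phi(\theta_k)-\Phi(\theta_{k-1})\le(\eta_kY_k-J_k)\,u_k\cdot Z_k+\delta B^2\eta_kY_k-\delta\kappa J_k+\frac{B^2(\eta_k^2Y_k^2+J_k^2)}{2|\theta_{k-1}|}.$$

On the event in the lemma, for large $k$, the term $-\delta\kappa J_k$ absorbs the term in $J_k^2$, and $|\theta_{k-1}|\ge\max\{1,r_0\}$. Moreover, $r\mapsto xe^{rx}$ is nondecreasing for every real $x$. Hence, for large $k$,

$$\Phi(\theta_k)-\Phi(\theta_{k-1})\le\eta_k\Gamma_k+B^2\eta_k^2Y_k^2,\qquad\Gamma_k:=(Y_k-e^{r_0u_k\cdot Z_k})\,u_k\cdot Z_k+\delta B^2Y_k .$$

The variables $\Gamma_k$ are defined on the whole probability space and have uniformly bounded second moments. They satisfy

$$\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]=-u_k\cdot\dot F(r_0u_k)+\delta B^2\,\mathbb EY\le-c_0 .$$

By $L^2$ martingale convergence and Property 1, $\sum\eta_k\Gamma_k=-\infty$ with probability one. Also $\sum\eta_k^2Y_k^2<\infty$ with probability one. Outside a null set, the event in the lemma thus contradicts $\Phi\ge0$. ∎

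## D Instability Analysis

Assumptions 1 and 2 hold throughout this appendix. We first prove the quantile gaps. We then show that a large kick in a typical direction is likely to be followed by a much larger one, and we iterate.

### D.1 Quantile Gap Analysis

*Proof of Lemma 5.* The map $z\mapsto z/(b\cdot z)$ is a diffeomorphism from $\{z\in H:b\cdot z>0\}$ onto its image, with inverse $w\mapsto w/(\nu\cdot w)$. It takes segments to segments. Hence $V$ has bounded support and a bounded density, and it fills a polytope if $Z$ does. For $v\ne0$, the law of $v\cdot V$ is continuous.

*General designs.* Let $q=1/n$ be dyadic, and fix $\tilde\gamma\in(\gamma,(d+1)/2)$. Put $\delta=q^{1/\gamma}$ and $r=q^{1/\tilde\gamma}$. Let $V_0,\dots,V_n$ be independent copies of $V$, and let $\mathbb B$ be a closed centered ball of radius at least one containing their support. With $i,j$ ranging over $\{1,\dots,n\}$, define

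$$g_i(v)=\min_{j\ne i}v\cdot(V_j-V_i),\qquad D_i=\{v\in\mathbb B:g_i(v)\ge0\},\qquad P_i=\operatorname{conv}\{V_j:j\ne i\}.$$

Each $g_i$ is concave. The convex sets $D_i$ overlap only in null sets, with probability one.

Suppose $\Delta(v,q)<\delta$. The probability that exactly two of $v\cdot V_1,\dots,v\cdot V_n$ lie in $(x(v,q),x(v,2q)]$, and the others lie above this interval, is $\binom n2q^2(1-2q)^{n-2}\ge c$. In that event, $0\le g_i(v)<\delta$ for some $i$. Taking $v=V_0$ and using its bounded density,

$$\mathbb P[\Delta(V,q)<\delta]\le C\,\mathbb E\sum_{i=1}^n\operatorname{vol}\{v\in D_i:g_i(v)<\delta\}.\tag{6}$$

We split the sum according to the distance from $V_i$ to $P_i$. If it exceeds $r$, then $g_i>r$ at the unit vector pointing from $V_i$ to its projection on $P_i$. By Lemma 8, these indices contribute at most $d(\delta/r)\operatorname{vol}\mathbb B$ in total.

If the distance is at most $r$, then $V_i$ lies in the closed $r$-neighborhood $Q$ of $P_i$. For nonzero $v\in D_i$ and $u=-v/|v|$,

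$$u\cdot V_i\ge h_{P_i}(u)=h_Q(u)-r.$$

The point $V_i$ is independent of $Q$ and has a bounded density. By Fubini's theorem and Lemma 9, this case contributes at most $Cr^{(d+1)/2}$ in expectation for each $i$.

Thus (6) is at most $C(\delta/r+q^{-1}r^{(d+1)/2})$. By the choice of $\tilde\gamma$, both terms are positive powers of $q$.

*Polytopes.* Let $P$ be the support of $V$. Let $g(v)$ be the minimum of $|v\cdot(y-\tilde y)|$ over distinct vertices $y,\tilde y$ of $P$. The bounded density gives $\mathbb P[g(V)\le s]\le Cs$.

Fix $v\in P$ with $g(v)>0$, and let $y_0$ be the vertex minimizing $v\cdot y$. Writing $y\in P$ as a convex combination of vertices shows that

$$|y-y_0|\le C\,v\cdot(y-y_0)/g(v).$$

For $s\le1$, the set $(1-s)y_0+sP$ has probability at least $cs^d$. Hence $x(v,2q)-v\cdot y_0\le Cq^{1/d}$.

The set $\{y\in P:x(v,q)<v\cdot y\le x(v,2q)\}$ therefore lies in a ball of radius $Cq^{1/d}/g(v)$. It also lies in a slab of width $\Delta(v,q)/|v|\le C\Delta(v,q)/g(v)$. Since its probability is $q$,

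$$q\le C\,\Delta(v,q)\,q^{(d-1)/d}g(v)^{-d}.$$

So $\Delta(V,q)<q^{1/\gamma}$ forces $g(V)^d\le Cq^{1/\gamma-1/d}$. For $\gamma<d$, this event has probability at most $Cq^\varepsilon$. ∎

### D.2 Regular Points and Launches

From now on, the hypotheses of Lemma 6 hold. We fix exponents $\zeta$ and $A$, and a notion of typical direction, separately in the two cases.

**Case (S).** Let $\lambda=a/(1-a)$, so that $1<\lambda<\gamma$. Set

$$\zeta=\frac{1-\lambda/\gamma}{7+\lambda}<\frac18,\qquad A=2+\lambda .$$

For $z\in K$, define $w$ and $v$ as in (3). Let $\tau(w)$ be the minimum of $w\cdot\tilde w$ over $\tilde w$ in the support of $W$. Call $z$ *$L$-regular* if $v\ne0$, $\tau(w)\ge1/L$, and $\Delta(v,q)\ge q^{1/\gamma}$ for all dyadic $q\le1/L$.

**Case (O).** Set $\zeta=1/5$, $A=1$ and $\psi(z)=\mathbb P[z\cdot Z<0]$. Call $z\in K$ *$L$-regular* if $\mathbb P[|Z-z|\le q]\ge q^{d+1}$ for all dyadic $q\le1/L$.

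In both cases, an $L$-regular point remains regular when $L$ increases.

**Lemma 10.** *There is $\varepsilon_0>0$ such that $\mathbb P[Z\text{ is not }L\text{-regular}]\le CL^{-\varepsilon_0}$ for all $L\ge1$.*

*Proof.* In case (S), summing Definition 1 over dyadic $q\le1/L$ handles the gaps. The function $\tau$ is concave and nonnegative on the convex hull of the support of $W$. This hull contains the weighted average

$$\frac{\mathbb E[Y(b\cdot Z)W]}{\mathbb E[Y(b\cdot Z)]}=\frac b{|b|^2},$$

at which $\tau=|b|^{-2}$. Lemma 8 now gives $\mathbb P[\tau(W)<1/L]\le C/L$.

In case (O), cover $K$ by at most $Cq^{-d}$ cubes of diameter $q$. A point that fails the condition at scale $q$ lies in a cube of probability less than $q^{d+1}$. These points have total probability at most $Cq$. Sum over dyadic $q\le1/L$. ∎

**Definition 2.** An iteration $n$ is a *launch of size* $R=J_n$ if

$$n+|\theta_0+S_n|+\sum_{j<n}J_j\le R^\zeta,$$

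the point $Z_n$ is $R^\zeta$-regular, and, in case (O), $\psi(Z_n)\ge R^{-\zeta}$.

These conditions are $\mathcal F_n$-measurable. After a launch, we compare the iterates with the path $t_kb-RZ_n$. Define

$$s=R^{2\zeta},\qquad\ell_k=(t_{k-1}b-RZ_n)\cdot Z_k,\qquad\sigma=\min\{k>n:\ell_k>-s\}.$$

### D.3 Stopping Time Analysis

The next lemma shows that the first predictor $\ell_k$ that is not very negative is likely to be very positive.

**Lemma 11.** *Let $n$ be a launch of sufficiently large size $R$. Given $\mathcal F_n$, with probability at least $1-CR^{-\zeta}$, we have $\sigma\le R^A$, $\ell_\sigma>s$, and, in case (O), $\psi(Z_\sigma)\ge cR^{-d-1}$.*

*Proof.* All probabilities are conditional on $\mathcal F_n$. Write $z=Z_n$.

*Case (S).* For $k>n$, let

$$\xi_k=R\,\frac{z\cdot Z_k}{b\cdot Z_k},\qquad\text{so that}\qquad\ell_k=(b\cdot Z_k)(t_{k-1}-\xi_k).$$

The $\xi_k$ are independent copies of

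$$\xi=R(b\cdot z)\,w\cdot W=R(b\cdot z)(|b|^{-2}+v\cdot V).$$

By regularity, $\xi$ has a continuous law supported in $[cR^{1-\zeta},CR]$.

Choose a dyadic $q$ within a factor of two of $R^{-\lambda-3\zeta}$. Let $x_1$ and $x_2$ be the quantiles of $\xi$ at levels $q$ and $2q$. Regularity and $\gamma>1$ give

$$x_2-x_1\ge cRq^{1/\gamma}\ge cR^{1-\lambda/\gamma-3\zeta}=cR^{(4+\lambda)\zeta}.\tag{7}$$

Let $\tilde s=s/\min_{y\in K}b\cdot y$ and $I=\{k>n:t_{k-1}\le x_2-\tilde s\}$. By Property 1, $t_k$ is comparable to $k^{1-a}$, and $\eta_k$ is comparable to $t_{k-1}^{-\lambda}$ for $k\ge2$. We exclude two events.

The first event is that $|t_{k-1}-\xi_k|\le\tilde s$ for some $k\in I$. The times $t_{k-1}$ with $k\in I$ are at least $cR^{-\lambda}$ apart. So at most $CR^{\lambda+2\zeta}$ of them lie within $\tilde s$ of any given number, and none does if that number exceeds $x_2$. The event therefore has probability at most

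$$\mathbb E\,\#\{k\in I:|t_{k-1}-\xi|\le\tilde s\}\le CR^{\lambda+2\zeta}\,\mathbb P[\xi\le x_2]\le CR^{-\zeta}.$$

The second event is that $\xi_k>t_{k-1}$ for all $k\in I$. For large $R$ we have $t_n\le CR^\zeta<x_1$. In the interval $[x_1,x_2]$, consecutive times are at most $CR^{-\lambda(1-\zeta)}$ apart. By (7), at least $cR^{\lambda+4\zeta}$ indices $k\in I$ satisfy $t_{k-1}\ge x_1$. For each of them, $\mathbb P[\xi_k\le t_{k-1}]\ge q$. The second event therefore has probability at most $\exp(-cR^\zeta)$.

Outside the second event, $\ell_k\ge0$ for some $k\in I$. Hence $\sigma\in I$, and $\sigma\le CR^{1+\lambda}\le R^A$. Outside the first event as well, $|\ell_\sigma|>s$. Since $\ell_\sigma>-s$, we conclude that $\ell_\sigma>s$.

*Case (O).* We first show that, uniformly in $z\in K$ and $x>0$,

$$\mathbb P[|z\cdot Z|\le x]\le Cx.\tag{8}$$

Let $z_\parallel$ be the component of $z$ parallel to $H$. Then $z\cdot Z=|z|^2+z_\parallel\cdot(Z-z)$ and $|z|\ge1/|\nu|$. If $|z_\parallel|\le1/(4B|\nu|^2)$, then $z\cdot Z\ge1/(2|\nu|^2)$. Otherwise, the event in (8) confines $Z$ to a slab of width $Cx$. Either way, (8) holds.

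Consider the indices $n<k\le n+\lceil s\rceil$. They are at most $R$, and they satisfy $t_{k-1}|b\cdot Z_k|\le C_1s$ for a constant $C_1$. Since $\psi(z)\ge R^{-\zeta}$, one of them has $z\cdot Z_k<0$, except with probability at most $\exp(-R^\zeta)$. By (8), all of them have $R|z\cdot Z_k|>(C_1+1)s$, except with probability at most $Cs^2/R=CR^{-\zeta}$.

When both statements hold, $\sigma$ is the first of these indices with $z\cdot Z_k<0$. Moreover, $\ell_\sigma>s$ and $z\cdot Z_\sigma<-1/R$. Every point within $1/(BR)$ of $z$ then has negative inner product with $Z_\sigma$. The regularity of $z$ gives $\psi(Z_\sigma)\ge cR^{-d-1}$. ∎

### D.4 A Recursive Relationship

**Lemma 12.** *There is $R_0\ge2$, independent of $\theta_0$, with the following property. If $n$ is a launch of size $R\ge R_0$, then, given $\mathcal F_n$, with probability at least $1-CR^{-\zeta}$ the stopping time $\sigma$ is a launch of size at least $R^2$.*

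*Proof.* Let $A_1=(A+1)/\varepsilon_0$. By Kolmogorov's inequality, and by Lemma 10 with a union bound, the following statements hold with conditional probability at least $1-CR^{-2\zeta}-CR^{-1}$:

$$\sup_{k\ge n}|S_k-S_n|\le R^\zeta,\qquad Z_k\text{ is }R^{A_1}\text{-regular for all }n<k\le R^A.$$

Assume these statements and the conclusion of Lemma 11. By (2), for $k>n$,

$$\theta_{k-1}\cdot Z_k-\ell_k=\Big(\theta_0+S_{k-1}-\sum_{j<k,\ j\ne n}J_jZ_j\Big)\cdot Z_k .$$

Hence, for large $R$,

$$\sum_{n<j<k}J_j\le1\quad\Longrightarrow\quad|\theta_{k-1}\cdot Z_k-\ell_k|\le CR^\zeta\le s/2.\tag{9}$$

If $n<k<\sigma$, the conclusion of (9) gives $J_k\le Ce^{-s/2}$. Since $CR^Ae^{-s/2}\le1$ for large $R$, induction shows that the hypothesis of (9) holds for all $n<k\le\sigma$. At $k=\sigma$ we obtain

$$J_\sigma\ge\eta_\sigma e^{s/2}\ge cR^{-A}\exp(R^{2\zeta}/2).$$

This exceeds any fixed power of $R$ once $R$ is large. On the other hand,

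$$\sigma+|\theta_0+S_\sigma|+\sum_{j<\sigma}J_j\le R^A+2R^\zeta+R+1 .$$

The point $Z_\sigma$ is $R^{A_1}$-regular, and in case (O) we have $\psi(Z_\sigma)\ge cR^{-d-1}$. Thus every condition of Definition 2 holds at $\sigma$, and $J_\sigma\ge R^2$. ∎

*Proof of Lemma 6.* The event that $\sigma$ is a launch of size at least $R^2$ is $\mathcal F_\sigma$-measurable, so Lemma 12 can be applied repeatedly at successive stopping times. Given a launch of size $R\ge R_0$, the kicks are therefore unbounded with conditional probability at least

$$1-C\sum_{i\ge0}R^{-\zeta2^i}\ge1-CR^{-\zeta}.\tag{10}$$

It remains to produce one large launch.

Let $\theta_0$ be arbitrary. Choose a point of $K$, belonging to an obtuse pair in case (O). Choose a neighborhood $\mathcal U$ of it in $K$ on which all pairwise inner products are at least $c$ and, in case (O), $\psi\ge c$. By Lemma 10, there is $L$ such that the $L$-regular points of $\mathcal U$ have positive probability. For every integer $y\ge1$, the event

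$$Z_1,Z_2\in\mathcal U,\qquad Z_2\text{ is }L\text{-regular},\qquad Y_1=y,\qquad Y_2=0$$

then has positive probability. On this event, with constants depending on $\theta_0$,

$$J_1\le C,\qquad|\theta_0+S_2|\le Cy,\qquad\theta_1\cdot Z_2\ge cy-C.$$

So $J_2\ge ce^{cy}$. For large $y$, iteration 2 is a launch whose size makes (10) positive.

Finally, suppose (S) holds and $\theta_0=r\nu$. Then $J_1=\eta_1e^r$. By Lemma 10 and Markov's inequality for $|S_1|$, iteration 1 is a launch with probability at least $1-Ce^{-cr}$. Combining this with (10) completes the proof. ∎
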